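\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Cell}{\mathrm{Cell}}
\newcommand{\Near}{\mathrm{Near}}
\newcommand{\Div}{\mathrm{Diversity}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Generating and Recognizing Exponentially Many\\ Diverse Graphs under Edit Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of graphs is diverse if its members are far from each other, and the most direct way to compare two graphs is to count the edge edits needed to make them isomorphic. This distance is NP-hard to compute, so generators of diverse graphs optimize proxies by heuristic search. We show that edit distance itself can be handled with guarantees. Let $m=\binom n2$. For every fixed $\delta\in(0,1/2)$, every fixed rate $R$ below the Zyablov bound of coding theory, and all large $n$, we construct $2^{\lfloor Rm\rfloor}$ graphs on $n$ nodes with pairwise edit distances above $\delta m$. Each graph is computed from its index in deterministic polynomial time. The index can also be recovered in deterministic polynomial time after an arbitrary relabeling of the nodes and $\delta m/2$ adversarial edge edits. Thus, the classical guarantees of concatenated codes survive the loss of all node labels. In particular, for fixed $\varepsilon>0$ we obtain $2^{\Omega(\varepsilon^3n^2)}$ graphs at pairwise distance above $(1/2-\varepsilon)m$, while no three graphs have all pairwise distances above $m/2$. The results are asymptotic, and the exponents of the running times depend on $\delta$ and $R$.
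\end{abstract}

\section{Introduction}

Graph algorithms and graph learning models should be tested on inputs that differ substantially from each other. With this motivation, \citet{vmp} posed the problem of generating a set of $n$-node graphs that maximizes a diversity measure built from pairwise graph distances. They proposed several search procedures and named scalability as a main open challenge. Their approximation guarantee compares a greedy selection with the best subset of a pre-generated pool, so it does not tell how far the result is from the best set of graphs.

The choice of distance is a second difficulty. Distances between graph descriptors are cheap, but they may vanish on non-isomorphic graphs. Graph edit distance has no such defect, but it is a minimum over $n!$ matchings of the nodes. A generator for edit distance has to defeat all these matchings, for all pairs of its outputs, without being able to evaluate its objective.

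In this paper, we construct such a generator. It is deterministic and produces any of $2^{\Theta(n^2)}$ graphs on demand in time polynomial in $n$. For any fixed accuracy and large $n$, the minimum pairwise distance of these graphs is optimal to within that accuracy. We also show that the graphs can be \emph{recognized}. If an adversary relabels one of them and edits a constant fraction of all node pairs, a polynomial-time algorithm still finds out which graph was used. This fraction can be any constant below $1/4$, which is the best possible. If a polynomial-size list of answers is allowed, it can be any constant below $1/2$.

In other words, we obtain efficiently decodable error-correcting codes whose codewords are unlabeled graphs. They attain the Zyablov bound, which is the trade-off between size and distance that classical concatenated codes attain for binary strings. To our knowledge, neither a deterministic polynomial-time construction of positive rate with edit distance close to half of the pairs, nor a polynomial-time decoder for a constant fraction of adversarial edits at positive rate, was known for unlabeled graphs.

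Our main tool is a polynomial-size linear relaxation of graph matching. We design the graphs so that even this relaxation cannot match two of them well. The distance bound and both decoders then follow from a single inequality.

\section{Diversity under graph edit distance}

\subsection{Problem setup}

All graphs are simple and undirected, and have $n$ nodes and $m=\binom n2$ node pairs. We identify a graph with a vector in $\{\pm1\}^m$, where $+1$ marks an edge, and write $\dist$ for Hamming distance. The \emph{edit distance} is
\[
D(G,H)=\min_\pi \dist(\pi G,H),
\]
where $\pi$ runs over all bijections between the node sets and $\pi G$ is the relabeled graph. Logarithms are binary, $h$ is the binary entropy function, and $[n]=\{1,\dots,n\}$.

For a multiset $S=\{G_1,\dots,G_N\}$, we consider three diversity measures studied by \citet{vmp}. \emph{Bottleneck} is the minimum of $D(G_i,G_j)$ over $i\ne j$, and \emph{Average} is the mean of these distances. \emph{Energy} with parameter $\gamma>0$ is the mean of $-D(G_i,G_j)^{-\gamma}$. The following Plotkin-type bounds show what one can hope for.

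\begin{proposition}\label{prop:upper}
Let $N\ge3$ and $\bar D=\frac{N}{N-1}\cdot\frac m2$. For any $N$ graphs, Bottleneck is at most $m/2$, Average is at most $\bar D$, and Energy is at most $-\bar D^{-\gamma}$.
\end{proposition}

\begin{proof}
Two of the graphs have edge densities $p,q$ with $(p-\frac12)(q-\frac12)\ge0$. Under a random bijection, their expected Hamming distance is $(p+q-2pq)m\le m/2$. Next, put all graphs on one node set. A node pair distinguishes at most $N^2/4$ of the $\binom N2$ pairs of graphs, which bounds Average. The bound on Energy follows by Jensen's inequality.
\end{proof}

\subsection{Known approaches}

The \emph{existence} of distant graphs is easy to show. By Hoeffding's inequality and a union bound over bijections, two independent uniformly random graphs are at distance $(1/2-o(1))m$ with high probability. However, exponentially many independent random graphs can be neither stored nor searched. As in coding theory, the challenge is to find an explicit family that can be decoded.

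For binary strings, this was achieved by concatenated codes \citep{forney,zyablov}. They have relative distance $\delta$, correct a fraction $\delta/2$ of errors in polynomial time, and reach every rate below
\[
Z(\delta)=\max_{\delta\le\Delta\le1/2}\bigl(1-h(\Delta)\bigr)\Bigl(1-\frac\delta\Delta\Bigr).
\]
The Zyablov bound $Z(\delta)$ is positive for $\delta<1/2$ and tends to $1$ as $\delta\to0$. Writing such codewords into adjacency matrices gives no guarantee for $D$, since distant matrices may describe isomorphic graphs. The graph codes of \citet{agkms} and \citet{kps} also assume labeled nodes.

The closest earlier work is that of \citet{gw}. They construct robustly self-ordered graphs, which are far from all their substantially relabeled copies, and use them to embed labeled objects into unlabeled graphs. Such embeddings give large families of mutually distant graphs, but lose constant factors in rate and distance. \citet{bhjk} introduced list decoding of graphs under relabeling. Their code has vanishing rate, handles random noise, and is decoded in time $n^{O(\log n)}$. It also has large dual distance, which their application needs and our codes do not provide. For arbitrary graphs, the method of \citet{afk} approximates $D$ within $\varepsilon n^2$ in time $n^{O(\varepsilon^{-2}\log n)}$, and \citet{cc} give convex lower bounds on $D$. The sources of our techniques are discussed in Appendix~\ref{app:related}.

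\subsection{Main result}

Let $J(\delta)=\frac12\bigl(1-\sqrt{1-2\delta}\bigr)$ be the Johnson radius. It exceeds $\delta/2$ and tends to $1/2$ as $\delta\to1/2$.

\begin{theorem}\label{thm:main}
Fix rational numbers $\delta\in(0,1/2)$ and $R\in(0,Z(\delta))$. For all sufficiently large $n$, there are $n$-node graphs $G_x$, indexed by $x\in\{0,1\}^{\lfloor Rm\rfloor}$, with
\[
D(G_x,G_{x'})>\delta m\qquad\text{for all }x\ne x'.
\]
Moreover, the following tasks are solved by deterministic algorithms in time $n^{O(1)}$, where the exponent depends only on $\delta$ and $R$.
\begin{enumerate}
\item \emph{Generation.} Given $x$, compute $G_x$.
\item \emph{Certification.} Given $x$ and any $n$-node graph $H$, compute a lower bound $L(x,H)\le D(G_x,H)$ that satisfies $L(x,H)>\delta m-D(G_{x'},H)$ for all $x'\ne x$.
\item \emph{List decoding.} Given $H$, compute a list containing every $x$ with $D(G_x,H)\le J(\delta)m$.
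\item \emph{Unique decoding.} Given $H$ with $D(G_x,H)\le\delta m/2$ for some $x$, compute $x$.
\end{enumerate}
\end{theorem}

For the diversity problem, this gives a guarantee relative to the best of all multisets of graphs.

\begin{corollary}\label{cor:div}
Fix a rational $\varepsilon\in(0,1/4)$. Theorem~\ref{thm:main} applies with $\delta=1/2-\varepsilon$ and $R=\varepsilon^3/2$. For large $n$, let $S$ consist of any $N\ge3$ different graphs $G_x$, and let $\bar S$ be a most diverse multiset of $N$ graphs on $n$ nodes. Then, with $c=(1-2\varepsilon)(1-1/N)$,
\begin{align*}
\Div(S)&\ge(1-2\varepsilon)\,\Div(\bar S)&&\text{for Bottleneck,}\\
\Div(S)&\ge c\,\Div(\bar S)&&\text{for Average,}\\
\Div(S)&\ge c^{-\gamma}\,\Div(\bar S)&&\text{for Energy, which is negative.}
\end{align*}
\end{corollary}

\begin{proof}
Take $\Delta=(1-\varepsilon)/2$. Then $1-\delta/\Delta>\varepsilon$, and Pinsker's inequality gives $1-h(\Delta)\ge\varepsilon^2/(2\ln2)$. Hence $Z(\delta)>\varepsilon^3/2$. All distances in $S$ exceed $(1-2\varepsilon)m/2=c\bar D$, and it remains to apply Proposition~\ref{prop:upper}.
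\end{proof}

By Proposition~\ref{prop:upper}, the range $\delta<1/2$ cannot be extended, and no family of three or more graphs can be uniquely decoded from $\lceil m/4\rceil$ edits. The rate in Corollary~\ref{cor:div} is optimal up to a factor $O(\varepsilon^{-1}\log\varepsilon^{-1})$, since even binary strings at relative distance $1/2-\varepsilon$ have asymptotic rate $O(\varepsilon^2\log\varepsilon^{-1})$ \citep{mrrw}.

\section{Algorithms for generation and recognition}

Here we describe the ideas. Complete definitions and proofs are given in Appendices~\ref{app:blocks}--\ref{app:recognition}.

\subsection{Generator}

We split the nodes into consecutive blocks of constant size $b$. The $b$ pairs that join a block to one later node form a \emph{cell}. An outer code turns the index $x$ into one data symbol per cell. An inner code turns this symbol, together with a short \emph{address} of the cell, into $b$ adjacency bits.

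A relabeling can attack this construction in two ways. First, it can break the blocks, so that a cell of one graph is matched with bits taken from many cells of another. We use an inner code that resists such splicing: a typical spliced word is far from every codeword, except those that supplied a sizable part of it. The generator makes almost all splices typical by searching through polynomially many pseudorandom masks.

Second, a relabeling can move whole cells to other places. The addresses prevent this. An address has constant length, so it is shared by many cells. But a relabeling moves nodes, and hence many cells at once. We choose the addresses so that few of the moved cells can keep them.

\subsection{Linear relaxation and decoding}

We replace a bijection by the joint distribution of a random cell, its image, and its data. To stop a fractional solution from moving each cell separately, we extend the distribution by a sample of $t\approx\sqrt{\log n}$ nodes and the last $t$ bits of their labels. The sample is an arithmetic progression, and there are only $2^{t^2}\le n$ ways to label it. Thus, the relaxation has polynomial size.

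The three components of an address then act one after another. The first forces the last $t$ bits of the node label to be correct. Given this, the second forces the correct block. Given the block, the third forces the whole node label. As a result, a fractional solution that is close to some copy of $G_x$ must put the data of $x$ into many of the correct cells (Proposition~\ref{prop:key}).

To decode a graph $H$, we find a fractional solution of minimum norm among those that fit $H$, round its data, and run the list decoder of the outer code. One more linear program for each candidate gives the bound $L$, which singles out the correct index.

\section{Conclusion}

We have shown that, for edit distance and large $n$, nearly optimally diverse families of exponential size can be generated and recognized in deterministic polynomial time. The parameters are those of classical concatenated codes, so at this level removing the node labels costs nothing asymptotically.

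Several questions remain. Our running times are polynomials of large degree, and we do not claim that the algorithms are practical. The guarantees concern edit distance only and imply nothing for descriptor-based distances. Finally, explicit binary codes beyond the Zyablov bound are known, for instance with rate $\varepsilon^{2+o(1)}$ at distance $1/2-\varepsilon$ \citep{tashma}. We do not know how to match them with unlabeled graphs.

\begin{thebibliography}{99}
\small
\bibitem[Alon(2021)]{alon} N.~Alon. Explicit expanders of every degree and size. \emph{Combinatorica}, 41, 2021.
\bibitem[Alon et~al.(1995)]{ael} N.~Alon, J.~Edmonds, and M.~Luby. Linear time erasure codes with nearly optimal recovery. In \emph{FOCS}, 1995.
\bibitem[Alon et~al.(2023)]{agkms} N.~Alon, A.~Gujgiczer, J.~K\"orner, A.~Milojevi\'c, and G.~Simonyi. Structured codes of graphs. \emph{SIAM J. Discrete Math.}, 37, 2023.
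\bibitem[Arora et~al.(2002)]{afk} S.~Arora, A.~Frieze, and H.~Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. \emph{Math. Programming}, 92, 2002.
\bibitem[Buhai et~al.(2025)]{bhjk} R.-D.~Buhai, J.-T.~Hsieh, A.~Jain, and P.~K.~Kothari. The quasi-polynomial low-degree conjecture is false. arXiv:2505.17360, 2025.
\bibitem[Candogan and Chandrasekaran(2019)]{cc} U.~O.~Candogan and V.~Chandrasekaran. Convex graph invariant relaxations for graph edit distance. arXiv:1904.08934, 2019.
\bibitem[Chattopadhyay et~al.(2016)]{cgl} E.~Chattopadhyay, V.~Goyal, and X.~Li. Non-malleable extractors and codes, with their many tampered extensions. In \emph{STOC}, 2016.
\bibitem[Forney(1966)]{forney} G.~D.~Forney. \emph{Concatenated Codes}. MIT Press, 1966.
\bibitem[Goldreich and Wigderson(2022)]{gw} O.~Goldreich and A.~Wigderson. Robustly self-ordered graphs: constructions and applications to property testing. \emph{TheoretiCS}, 1, 2022.
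\bibitem[Guruswami and Rudra(2008)]{gr} V.~Guruswami and A.~Rudra. Explicit codes achieving list decoding capacity: error-correction with optimal redundancy. \emph{IEEE Trans. Inf. Theory}, 54, 2008.
\bibitem[Guruswami and Wang(2013)]{gwang} V.~Guruswami and C.~Wang. Linear-algebraic list decoding for variants of Reed--Solomon codes. \emph{IEEE Trans. Inf. Theory}, 59, 2013.
\bibitem[Haeupler and Shahrasbi(2017)]{hs} B.~Haeupler and A.~Shahrasbi. Synchronization strings: codes for insertions and deletions approaching the Singleton bound. In \emph{STOC}, 2017.
\bibitem[Jeronimo et~al.(2023)]{jst} F.~G.~Jeronimo, S.~Srivastava, and M.~Tulsiani. List decoding of Tanner and expander amplified codes from distance certificates. In \emph{FOCS}, 2023.
\bibitem[Kopparty et~al.(2024)]{kps} S.~Kopparty, A.~Potukuchi, and H.~Sha. Error-correcting graph codes. arXiv:2406.13867, 2024.
\bibitem[Kozlov et~al.(1980)]{ktk} M.~K.~Kozlov, S.~P.~Tarasov, and L.~G.~Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Comput. Math. Math. Phys.}, 20, 1980.
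\bibitem[Lidl and Niederreiter(1997)]{ln} R.~Lidl and H.~Niederreiter. \emph{Finite Fields}. Cambridge University Press, 1997.
\bibitem[McEliece et~al.(1977)]{mrrw} R.~McEliece, E.~Rodemich, H.~Rumsey, and L.~Welch. New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities. \emph{IEEE Trans. Inf. Theory}, 23, 1977.
\bibitem[Sherali and Adams(1990)]{sa} H.~D.~Sherali and W.~P.~Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM J. Discrete Math.}, 3, 1990.
\bibitem[Ta-Shma(2017)]{tashma} A.~Ta-Shma. Explicit, almost optimal, epsilon-balanced codes. In \emph{STOC}, 2017.
\bibitem[Velikonivtsev et~al.(2024)]{vmp} F.~Velikonivtsev, M.~Mironov, and L.~Prokhorenkova. Challenges of generating structurally diverse graphs. In \emph{NeurIPS}, 2024. arXiv:2409.18859.
\bibitem[Zyablov(1971)]{zyablov} V.~V.~Zyablov. An estimate of the complexity of constructing binary linear cascade codes. \emph{Problemy Peredachi Informatsii}, 7, 1971.
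\end{thebibliography}

\appendix

\section{Related techniques}\label{app:related}

Attaching constant-size position information to each symbol is the idea behind synchronization strings \citep{hs}. Our table $M$ below is a small object of the same kind as a non-malleable two-source extractor, and the link between such extractors and graph relabelings is due to \citet{gw}. Using a short part of one argument to sample an encoding of the other resembles the advice generator of \citet{cgl}. Our relaxation is in the spirit of \citet{sa} and of the sample-labeling method of \citet{afk}. The minimum-norm argument for reaching the Johnson radius comes from \citet{jst}. Apart from its mask, our outer code is the known combination of folded Reed--Solomon codes with an expander \citep{gr,ael}.

\section{Building blocks}\label{app:blocks}

\paragraph{Parameters}
Choose rationals $\Delta\in(\delta,1/2)$, $r\in(0,1-h(\Delta))$ and $\rho\in(0,1-\delta/\Delta)$ with $r\rho>R$. Then choose a rational $\eta\in(0,\rho)$ so small that
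\begin{equation}\label{eq:param}
r+3\eta<1-h(\Delta),\qquad r(\rho-\eta)>R,\qquad \Delta(1-\rho-30\eta)>\delta .
\end{equation}
Put $\theta=\eta^2$ and $p=2^{\lceil12/\theta\rceil}$. The address alphabet is $\Gamma=[p]^3$. For a constant $w$ allowed by Lemma~\ref{lem:outer}, the data alphabet is $\Omega=\{0,1\}^w$, and we set
\[
\Sigma=\Gamma\times\Omega,\qquad b=\lceil w/r\rceil,\qquad \kappa=2b(b+1).
\]
We take $w$ so large that $\eta b>1$, $|\Sigma|\le2^{(r+\eta)b}$, $(\rho-\eta)w/b>R$, and Lemma~\ref{lem:inner} holds. All these constants depend only on $\delta$ and $R$. Finally, $n$ is sufficiently large.

\subsection{Outer code}

We include a proof of the next lemma because we need it for every large length.

\begin{lemma}\label{lem:outer}
For infinitely many $w$, the following holds for every fixed $\kappa$ and all large $Q$. There are $Q^{O(1)}$ seeds $z$ and a polynomial-time map $(x,z)\mapsto d_{x,z}\in\Omega^Q$, defined on binary strings $x$ of some length at least $(\rho-\eta)wQ$, such that:
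\begin{itemize}
\item[(O1)] for fixed $x$ and uniform $z$, the symbols of $d_{x,z}$ are uniform and $\kappa$-wise independent;
\item[(O2)] for $x\ne x'$ and any $z,z'$, the words $d_{x,z}$ and $d_{x',z'}$ agree in fewer than $\rho Q$ positions;
\item[(O3)] given $y\in\Omega^Q$, one can list in deterministic polynomial time all $x$ for which some $d_{x,z}$ agrees with $y$ in at least $\rho Q$ positions.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\varepsilon=\eta/7$ and $\ell=\lceil1/\varepsilon\rceil$. We use three known results.
\begin{itemize}
\item[(a)] \emph{Folded Reed--Solomon codes} \citep{gr,gwang}. There is a constant $F=F(\varepsilon,\ell)$ with the following property. For large $Q_1$ and any power of two $q>FQ_1$, there is a code of length $Q_1$ over the alphabet $\F_q^F$ with $q^{\lfloor(1-2\varepsilon)FQ_1\rfloor}$ codewords, any two of which agree in fewer than $(1-\varepsilon)Q_1$ positions. It is encodable in time $q^{O(1)}$. Given at most $\ell$ candidates for each position, all codewords matching a candidate in at least $(1-\varepsilon)Q_1$ positions can be listed in time $q^{O(1)}$.
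\item[(b)] \emph{Expanders} \citep{alon}. For every large even $e$ and all large $Q$, one can construct in polynomial time an $e$-regular bipartite graph with $Q$ vertices per side whose biadjacency matrix has second singular value at most $\varepsilon^2e$.
\item[(c)] \emph{Weil's bound} \citep[Theorem~5.38]{ln}. If $\F$ is a finite field of characteristic two, $g\in\F[X]$ has odd degree, and $\chi$ is a nontrivial additive character, then $|\sum_{c\in\F}\chi(g(c))|\le(\deg g-1)\sqrt{|\F|}$.
\end{itemize}

\paragraph{A short code}
Let $q$ be a power of two with $FQ<q\le2FQ$. Let $\Lambda=\Theta(\log Q)$ be the least multiple of $e$ with $\ell q^F\le2^{(\rho-3\varepsilon)\ell\Lambda}$. Call two words of length $\Lambda$ over $\{0,1\}^\ell$ \emph{close} if they agree in at least $(\rho-\varepsilon)\Lambda$ positions. A random word is close to a given one with probability at most $2^\Lambda2^{-(\rho-\varepsilon)\ell\Lambda}\le2^{-(\rho-2\varepsilon)\ell\Lambda}$.

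Choose $\ell q^F$ independent random words. The expected number of configurations in which $\ell+1$ of them are close to a common word is at most $2^{\ell\Lambda}2^{-\varepsilon\ell\Lambda(\ell+1)}<1$. There are polynomially many configurations, so the method of conditional expectations avoids all of them in polynomial time. Each chosen word is then close to at most $\ell-1$ others. We greedily keep $q^F$ words, no two of which are close, and use them to encode the alphabet $\F_q^F$.

\paragraph{A code without seeds}
Encode $x$ by (a) with $Q_1=\lfloor eQ/\Lambda\rfloor\le Q$. In the graph from (b), form $Q_1$ disjoint groups of $\Lambda/e$ left vertices. Write the short encoding of the $i$-th symbol on the $\Lambda$ edges of the $i$-th group, and zeros on all remaining edges. Each right vertex collects $w'=e\ell$ bits from its edges. This gives a word $d_x^0$ of length $Q$. The length of $x$ is $(1-2\varepsilon)(\rho-3\varepsilon-o(1))w'Q\ge(\rho-6\varepsilon)w'Q$.

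Suppose that a word $y$ agrees with $d_x^0$ on a set $Y$ of at least $\rho Q$ right vertices. Let $\nu(u)$ be the fraction of edges at the left vertex $u$ that end in $Y$. By (b), $\sum_u(\nu(u)-|Y|/Q)^2\le\varepsilon^4Q$. A group with fewer than $(\rho-\varepsilon)\Lambda$ edges to $Y$ contributes at least $\varepsilon^2\Lambda/e$ to this sum. So there are at most $\varepsilon^2(Q_1+1)\le\varepsilon Q_1$ such groups.

In every other group, the word read from $y$ is close to the correct short codeword, and it is close to at most $\ell$ short codewords in total. Hence the algorithm in (a) finds $x$. If $y=d^0_{x'}$, then the two short codewords coincide in each of these groups, and (a) gives $x=x'$.

\paragraph{The mask}
Let $w=w'+w''$ with $w''=\lceil\log(4/\rho)\rceil$. For large $e$ we have $(\rho-6\varepsilon)w'\ge(\rho-\eta)w$. Take a field $\F$ of characteristic two with $Q<|\F|\le2Q$, and identify the positions with distinct nonzero elements $c\in\F$. A seed is a polynomial $z(X)=Xg(X^2)$ with $\deg g<\kappa$. To get $d_{x,z}(c)$, append $w''$ zeros to $d^0_x(c)$ and add the first $w$ coordinates of $z(c)$ in a fixed $\F_2$-basis.

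Squaring is injective, so (O1) follows by interpolation. For (O3), try every seed, remove its mask, and decode as above. For $z=z'$, we have already proved (O2). For $z\ne z'$, agreement at $c$ forces $w''$ coordinates of $(z-z')(c)$ to vanish. The polynomial $z-z'$ has odd degree below $2\kappa$. By (c) and orthogonality of characters, this happens for at most $2^{-w''}|\F|+2\kappa\sqrt{|\F|}<\rho Q$ elements $c$.
\end{proof}

\subsection{Inner code}

Let $C:\Sigma\to\{\pm1\}^b$ be a map. A \emph{pattern} consists of addresses $\varphi_1,\dots,\varphi_b\in\Gamma$ and an injective map $i\mapsto(c_i,\tau_i)$ from $[b]$ to $[b]\times[b]$. Given a pattern, a tuple $a\in\Omega^b$ defines \emph{source symbols} $\sigma_l=(\varphi_l,a_l)$ and a \emph{splice} $y\in\{\pm1\}^b$ with
\[
y_i=C(\sigma_{c_i})_{\tau_i}.
\]
A \emph{witness} for $a$ is a symbol $\sigma\in\Sigma$ such that $\dist(C(\sigma),y)<\Delta b$, although $\sigma=\sigma_{c_i}$ holds for fewer than $\eta b$ indices $i$. The tuple $a$ is \emph{good} if its entries are distinct and it has no witness.

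\begin{lemma}\label{lem:inner}
For large $w$, there is a map $C$ such that, for every pattern, at least a $1-\eta$ fraction of the tuples $a\in\Omega^b$ are good.
\end{lemma}

\begin{proof}
At most a fraction $b^22^{-w}\le\eta/2$ of the tuples have a repeated entry. Call a tuple \emph{bad} if it has distinct entries and a witness. Choose all bits of $C$ independently and uniformly. Fix a pattern and $b$ tuples whose $b^2$ entries are all distinct. We first bound the probability that at least $\eta b/4$ of these tuples are bad.

Suppose that this happens, and choose a witness for each bad tuple. Draw an arrow from one bad tuple to another if the witness of the first is a source symbol of the second. Out-degrees are at most one, so the underlying graph is $3$-colorable. Hence there are $q=\lceil\eta b/12\rceil$ bad tuples with no arrows between them.

Now fix $q$ of the tuples and a proposed witness for each, in at most $2^b|\Sigma|^q$ ways. We only consider choices with no arrows, in which each proposed witness supplies fewer than $\eta b$ entries of its own splice. These conditions do not depend on $C$. Reveal $C$ at the proposed witnesses. Each of the $q$ splices still has at least $(1-\eta)b$ unrevealed entries, and all these entries are different bits of $C$. So the splices are conditionally independent, and each takes any given value with probability at most $2^{-(1-\eta)b}$. A Hamming ball of radius $\Delta b$ has at most $2^{h(\Delta)b}$ points. By \eqref{eq:param}, the probability in question is at most
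\[
2^b\Bigl(|\Sigma|\,2^{-(1-\eta-h(\Delta))b}\Bigr)^q\le2^{b-\eta bq}\le2^{b-\eta^2b^2/12}.
\]

Next, choose the $b$ tuples uniformly, subject to all entries being distinct. If more than an $\eta/2$ fraction of the tuples with distinct entries are bad for $C$, then with probability at least $\eta/4$ at least $\eta b/4$ of the chosen tuples are bad. Therefore, such maps $C$ have probability at most $(4/\eta)2^{b-\eta^2b^2/12}$. There are at most $b^{2b}|\Gamma|^b=2^{O(b\log b)}$ patterns, so a union bound completes the proof.
\end{proof}

We fix such a map $C$. It has constant size and can be found by exhaustive search.

\subsection{Addresses}

Let $t=\lfloor\sqrt{\log n}\rfloor$ and $K=2^t$, and write $\bar u$ for $u\bmod K$. For large $n$, we have $K^t\le n$, $2\log n\le K\le\lfloor n/b\rfloor$, and $t^3/K\le\theta$.

\begin{lemma}\label{lem:tables}
One can construct in deterministic polynomial time tables $M:\mathbb Z_K^2\to[p]$ and $E:[n]\times\mathbb Z_K\to[p]$ with the following properties.
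\begin{itemize}
\item[(M)] Let $\xi,\xi',y,y'\in\mathbb Z_K^t$, where $\xi$ and $y$ each have distinct entries. Then fewer than $\theta t^2$ pairs $(l,s)\in[t]^2$ satisfy both $y_s\ne y'_s$ and $M(\xi_l,y_s)=M(\xi'_l,y'_s)$.
\item[(E)] For $u\ne u'$, we have $E(u,y)=E(u',y)$ for at most $\theta K$ values $y\in\mathbb Z_K$.
\end{itemize}
\end{lemma}

\begin{proof}
A violation of (M) is a system of at least $\theta t^2$ equalities between entries of $M$. There are at most $K^{4t}2^{t^2}=2^{5t^2}\le n^5$ such systems. In each system, the left-hand entries are distinct, and no entry is equated with itself. So the system partitions at least $\theta t^2$ entries into classes of size at least two. A random table is constant on all classes with probability at most $p^{-\theta t^2/2}\le2^{-6t^2}$. The expected number of satisfied systems is thus below one. We fix the entries one by one without increasing the conditional expectation of this number.

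For $E$, let $A(u,u')$ be the number of agreements between rows $u$ and $u'$. For a random table, $\sum_{u<u'}p^{A(u,u')}$ has expectation at most $n^22^K\le2^{2K}$. The conditional expectation of each term is a product over columns. So the same method gives a table with $A(u,u')\le2K/\log p\le\theta K$ for all $u\ne u'$.
\end{proof}

For $\beta,j\in[n]$, define the address
\[
\varphi(\beta,j)=\bigl(M(\bar\beta,\bar j),\;E(\beta,\bar j),\;E(j,\bar\beta)\bigr)\in\Gamma .
\]

\section{Generator}\label{app:generator}

\paragraph{Algorithm}
The node set is $[n]$, and node $u$ belongs to block $f(u)=\lceil u/b\rceil$. There are $k=\lfloor n/b\rfloor$ complete blocks. A \emph{cell} is a pair $(\beta,j)\in[k]\times[n]$ with $\beta<f(j)$. It contains the $b$ node pairs $\{u,j\}$ with $f(u)=\beta$, ordered by $u$. The cells partition the pairs of nodes that lie in different blocks. Thus, if $Q$ is the number of cells, then
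\[
m':=bQ=m-O(n).
\]

We apply Lemma~\ref{lem:outer} with positions indexed by cells. Since $(\rho-\eta)wQ\ge Rm$, an index $x$ can be padded with zeros to a message of the outer code. For a seed $z$, we say that the cell $c$ \emph{carries} the symbol $(\varphi(c),d_{x,z}(c))$. The graph $G_{x,z}$ is obtained by writing $C(\sigma)$ on the pairs of each cell, where $\sigma$ is the symbol it carries. Pairs inside a block are non-edges.

For a tuple $T$ of $b$ distinct nodes of a graph $G$ and a node $j\notin T$, let $G[T,j]\in\{\pm1\}^b$ list the values of $G$ on the pairs $\{T_i,j\}$.

\begin{definition}
A node $j$ of $G=G_{x,z}$ is \emph{typical for $T$} if its block contains no entry of $T$ and the following holds. Every $\sigma\in\Sigma$ with $\dist(C(\sigma),G[T,j])<\Delta b$ is carried by a cell $(\beta,j)$ such that block $\beta$ contains at least $\eta b$ entries of $T$. The seed $z$ is \emph{suitable for $x$} if, for every $T$, all but at most $3\eta n$ nodes are typical for $T$.
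\end{definition}

The generator finds the first suitable seed $z$ and outputs $G_x=G_{x,z}$. We write $d_x=d_{x,z}$ for this seed. There are polynomially many seeds and at most $n^b$ tuples $T$, so the search takes polynomial time.

\paragraph{Analysis}
It remains to show that the search succeeds.

\begin{lemma}\label{lem:seed}
Every $x$ has a suitable seed.
\end{lemma}

\begin{proof}
Take $z$ uniformly at random and fix $T$. Discard the at most $b^2$ nodes whose blocks meet $T$. For any other node $j$, the pair $\{T_i,j\}$ lies in the cell $(f(T_i),j)$ or in the cell $(f(j),T_i)$. Say that $j$ \emph{touches} these cells. There are at most $b$ of them, and whether $j$ is typical depends only on their data.

Number the touched cells, and add unused sources if there are fewer than $b$. Different pairs occupy different positions in the cells, so $G_{x,z}[T,j]$ is a splice whose pattern does not depend on $z$. By (O1) and Lemma~\ref{lem:inner}, with probability at least $1-\eta$ the data of the touched cells extend to a good tuple. In this case, the touched cells carry distinct symbols, and every $\sigma$ with $\dist(C(\sigma),G_{x,z}[T,j])<\Delta b$ is carried by a cell containing at least $\eta b>1$ of the pairs $\{T_i,j\}$. A cell $(f(j),T_i)$ contains only one of these pairs. So this cell has the form $(\beta,j)$, and $j$ is typical.

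Non-discarded nodes in different blocks touch disjoint sets of cells. Hence, within one residue class modulo $b$, the indicators of being atypical are $(2b+2)$-wise independent by (O1). The central moment of order $2b+2$ of their sum is $O(n^{b+1})$. By Markov's inequality, the sum exceeds its mean by $\eta n/b$ with probability $O(n^{-b-1})$. Take a union bound over the $b$ classes and the at most $n^b$ tuples. With probability $1-O(1/n)$, every $T$ has at most $b^2+2\eta n\le3\eta n$ atypical nodes.
\end{proof}

\section{Recognition}\label{app:recognition}

\subsection{Linear relaxation}

Let $V=\mathbb Z_n$ be the node set of the input graph. Let $\mathcal U\subseteq V^t$ consist of the $n^2$ progressions $(u+lu')_{l\in[t]}$ with $u,u'\in V$. We consider distributions $\mu$ of a random tuple
\[
(U,\lambda,s,\beta,T,j,a),
\]
where $U\in\mathcal U$, $\lambda\in\mathbb Z_K^t$, $s\in[t]$, $\beta\in[k]$, $T$ is a tuple of $b$ distinct nodes of $V$, $j\in[n]$, and $a\in\Omega$. We put
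\[
v=U_s,\qquad \sigma=(\varphi(\beta,j),a),
\]
and denote by $\Cell$ the event that $(\beta,j)$ is a cell. Informally, block $\beta$ is placed at $T$, node $j$ is placed at $v$, their cell has data $a$, and $\lambda$ lists the labels of the nodes of $U$ modulo $K$.

\begin{definition}
The distribution $\mu$ is a \emph{fractional placement} if the following conditions hold.
\begin{itemize}
\item[(F1)] $s$ is uniform and independent of $(U,\lambda,\beta,T)$; we have $\bar j=\lambda_s$ almost surely; and $\lambda$ has a repeated entry with probability at most $\theta$.
\item[(F2)] $\beta$ is uniform and independent of $(U,\lambda,s,j)$, and $j$ is uniform.
\item[(F3)] $v$ is uniform and independent of $(\beta,T)$.
\item[(F4)] On $\Cell$ we have $v\notin T$ almost surely, and all coordinates of the vector
\[
A_\mu=nk\,\E\Bigl[\mathbf 1_{\Cell}\sum_{i=1}^bC(\sigma)_i\,\mathbf e_{\{T_i,v\}}\Bigr]\in\mathbb R^m
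\]
lie in $[-1,1]$. Here $\mathbf e_{\{u,v\}}$ is the basis vector of the pair $\{u,v\}$.
\end{itemize}
The placement \emph{has data $x$} if $a=d_x(\beta,j)$ almost surely on $\Cell$.
\end{definition}

Being uniform and independent of given variables is a linear condition on a distribution. Since $K^t\le n$, fractional placements form a rational polytope with $O(n^{b+6})$ variables and polynomially many constraints, and $A_\mu$ is linear in $\mu$. By (F2), the pair $(\beta,j)$ is uniform. Hence $\P(\Cell)=Q/(nk)\ge1/3$, and given $\Cell$ all cells are equally likely.

\begin{lemma}\label{lem:complete}
For every $x$ and every bijection $\pi:[n]\to V$, there is a fractional placement $\mu$ with data $x$ such that $A_\mu$ equals $\pi G_x$ in $m'$ coordinates and is zero in the others.
\end{lemma}

\begin{proof}
Choose $U,s,\beta$ independently and uniformly. Let $\lambda_l=\pi^{-1}(U_l)\bmod K$ and $j=\pi^{-1}(v)$, and let $T$ be the image of the ordered block $\beta$. Put $a=d_x(\beta,j)$ on $\Cell$ and $a=0$ otherwise. Each $U_l$ is uniform, which gives the required uniformity and independence. Each cell has probability $1/(nk)$, which gives the form of $A_\mu$.

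It remains to bound repetitions in $\lambda$. For $l\ne l'$, a congruence $(l-l')u'\equiv c\pmod n$ has at most $t$ solutions. So $(U_l,U_{l'})$ takes each value with probability at most $t/n^2$. At most $2n^2/K$ of these values give $\lambda_l=\lambda_{l'}$. Thus, a repetition has probability at most $\binom t2\cdot2t/K\le\theta$.
\end{proof}

\subsection{Analysis of the relaxation}

The next lemma shows that, up to a small error, equal addresses force equal positions, even for fractional placements.

\begin{lemma}\label{lem:address}
Let $\mu$ be any fractional placement and $\pi:[n]\to V$ any bijection. Choose $i\in[b]$ uniformly and independently of everything else, and put $\beta^*=f(\pi^{-1}(T_i))$ and $j^*=\pi^{-1}(v)$. Then
\[
\P\bigl(\varphi(\beta,j)=\varphi(\beta^*,j^*)\ \text{ and }\ (\beta,j)\ne(\beta^*,j^*)\bigr)\le7\theta .
\]
\end{lemma}

\begin{proof}
Consider three events:
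\begin{align*}
\mathcal E_1&:\quad \bar j\ne\bar j^*\ \text{ and }\ M(\bar\beta,\bar j)=M(\bar\beta^*,\bar j^*),\\
\mathcal E_2&:\quad \beta\ne\beta^*\ \text{ and }\ E(\beta,\bar j^*)=E(\beta^*,\bar j^*),\\
\mathcal E_3&:\quad j\ne j^*\ \text{ and }\ E(j,\bar\beta)=E(j^*,\bar\beta).
\end{align*}
Suppose that the addresses are equal and none of these events occurs. The first components give $\bar j=\bar j^*$. Then the second components give $\beta=\beta^*$, and then the third give $j=j^*$. So it suffices to bound the three probabilities. Note that a uniform element of $[k]$ or $[n]$ has each residue modulo $K$ with probability at most $2/K$.

\paragraph{The first event}
Condition on $(U,\lambda)$, where $\lambda$ has distinct entries. Put $y=\lambda$ and $y'_l=\pi^{-1}(U_l)\bmod K$, so that $(\bar j,\bar j^*)=(y_s,y'_s)$. By (F1), the index $s$ is still uniform and independent of $(\beta,\beta^*)$. By (F2), the block $\beta$ is still uniform.

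Draw $t$ independent samples $(\xi_l,\xi'_l)$ from the conditional law of $(\bar\beta,\bar\beta^*)$. The conditional probability of $\mathcal E_1$ equals the expected fraction of pairs $(l,s)\in[t]^2$ with $y_s\ne y'_s$ and $M(\xi_l,y_s)=M(\xi'_l,y'_s)$. The entries of $\xi$ are distinct except with probability $t^2/K\le\theta$, and when they are distinct, this fraction is below $\theta$ by (M). Adding the probability of a repetition in $\lambda$, we get $\P(\mathcal E_1)\le3\theta$.

\paragraph{The other two events}
By (F3), $j^*$ is uniform and independent of $(\beta,\beta^*)$, so (E) gives $\P(\mathcal E_2)\le2\theta$. Since $j^*$ is a function of $(U,s)$, condition (F2) shows that $\beta$ is uniform and independent of $(j,j^*)$. So (E) also gives $\P(\mathcal E_3)\le2\theta$.
\end{proof}

We can now prove the main inequality.

\begin{proposition}\label{prop:key}
Let $\mu$ be any fractional placement, $x$ any index, and $\pi:[n]\to V$ any bijection. Put $\alpha=\P\bigl(a=d_x(\beta,j)\mid\Cell\bigr)$. Then
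\[
\ip{A_\mu}{\pi G_x}\le m'\bigl(1-2\Delta(1-\alpha-30\eta)\bigr).
\]
\end{proposition}

\begin{proof}
Write $G=\pi G_x$ and $j^*=\pi^{-1}(v)$. Let $\Near$ be the event that $\Cell$ holds and $\dist(C(\sigma),G[T,v])<\Delta b$. The seed of $G_x$ is suitable. So, by (F3), the node $j^*$ is atypical for $\pi^{-1}(T)$ with probability at most $3\eta$.

Suppose that $\Near$ holds and $j^*$ is typical. Then $\sigma$ is carried by a cell $(\beta',j^*)$ of $G_x$, and block $\beta'$ contains at least $\eta b$ entries of $\pi^{-1}(T)$. In particular,
\[
\varphi(\beta,j)=\varphi(\beta',j^*),\qquad a=d_x(\beta',j^*).
\]
If moreover $a\ne d_x(\beta,j)$, then $(\beta',j^*)\ne(\beta,j)$. The event of Lemma~\ref{lem:address} then occurs for at least an $\eta$ fraction of the indices $i$. So this case has probability at most $7\theta/\eta=7\eta$. Altogether, $\P(\Near)\le\alpha\P(\Cell)+10\eta$, and hence $\P(\Near\mid\Cell)\le\alpha+30\eta$. Finally,
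\[
\ip{A_\mu}{G}=Q\,\E\bigl[b-2\dist(C(\sigma),G[T,v])\mid\Cell\bigr]\le bQ\bigl(1-2\Delta(1-\P(\Near\mid\Cell))\bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Generation was handled in Appendix~\ref{app:generator}. Below we use the fact that rational linear and convex quadratic programs can be solved exactly in deterministic polynomial time \citep{ktk}.

\paragraph{Certification and distance}
Define
\[
L(x,H)=\tfrac12\Bigl(m'-\max_\mu\ip{A_\mu}{H}\Bigr),
\]
where $\mu$ runs over fractional placements with data $x$. This is a linear program. Lemma~\ref{lem:complete}, applied to an optimal bijection, gives a feasible $\mu$ with $\ip{A_\mu}H\ge m'-2D(G_x,H)$. Hence $L(x,H)\le D(G_x,H)$.

Now let $x'\ne x$, and let $\pi$ be an optimal bijection for $G_{x'}$ and $H$. For every $\mu$ with data $x$, property (O2) gives $\P(a=d_{x'}(\beta,j)\mid\Cell)<\rho$. By (F4) and Proposition~\ref{prop:key},
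\[
\ip{A_\mu}H\le\ip{A_\mu}{\pi G_{x'}}+2D(G_{x'},H)\le m'-2\Delta(1-\rho-30\eta)m'+2D(G_{x'},H).
\]
By \eqref{eq:param} and $m'=m-O(n)$, this gives $L(x,H)>\delta m-D(G_{x'},H)$ for large $n$. Taking $H=G_{x'}$, we get $D(G_x,G_{x'})>\delta m$.

\paragraph{List decoding}
Among all fractional placements with
\[
\ip{A_\mu}H\ge m'-2\lfloor J(\delta)m\rfloor,
\]
find one that minimizes $\|A_\mu\|_2^2$. If there is none, return the empty list. Denote the minimizer by $\mu$, and put $A=A_\mu$.

Let $x$ and $\pi$ satisfy $\dist(\pi G_x,H)\le J(\delta)m$. Then the placement from Lemma~\ref{lem:complete} is feasible; let $A^*$ be its vector. Since $A$ is the point of minimum norm in a convex set containing $A^*$, we have $\ip A{A^*}\ge\|A\|_2^2$. By the Cauchy--Schwarz inequality and $(1-2J(\delta))^2=1-2\delta$,
\[
\ip A{\pi G_x}\ge\ip A{A^*}-(m-m')\ge\frac{\ip AH^2}{m}-O(n)\ge(1-2\delta)m-O(n).
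\]
Proposition~\ref{prop:key} now gives $\Delta(1-\alpha-30\eta)\le\delta+O(1/n)$. By \eqref{eq:param}, $\alpha>\rho$ for large $n$. This holds with the same $\mu$ for every $x$ that has to be listed.

For each cell $c$, split $[0,1)$ into half-open intervals indexed by $\Omega$, with lengths given by the law of $a$ conditioned on $(\beta,j)=c$. For $\tau\in[0,1)$, let $y_\tau(c)$ be the index of the interval containing $\tau$. There are at most $Q|\Omega|$ different words $y_\tau$, and they can be enumerated. For uniform $\tau$, the expected number of agreements between $y_\tau$ and $d_x$ is $\alpha Q>\rho Q$. So applying (O3) to all these words produces a list containing $x$. We discard the messages that are not padded indices.

\paragraph{Unique decoding}
Suppose that $D(G_x,H)\le\delta m/2$. Since $\delta/2\le J(\delta)$, the list above contains $x$. We have $L(x,H)\le\delta m/2$, while $L(x',H)>\delta m-D(G_x,H)\ge\delta m/2$ for every $x'\ne x$. Thus, $x$ is the member of the list with the smallest value of $L$. \qed

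\end{document}
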